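\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\RS}{\mathbf{S}}
\DeclareMathOperator{\del}{del}

\begin{document}
\title{Secure Coded Distributed Computing with Polynomial Maps: The Tradeoff under Block Placement for Large Degrees and Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study MapReduce over $K$ nodes when the map functions are polynomials of degree at most $d$, an eavesdropper must learn nothing, and any $T$ nodes must learn only their own \textit{intermediate values (IVs)}. The files are encoded block by block by an arbitrary, possibly nonlinear, encoder that must serve arbitrarily long files. Decoding is error-free, secret keys are not charged, and the field has at least $2K$ elements. For computation load $r$, put $\lambda=d/r+dT/K$. We prove that the optimal communication load $L^*$ satisfies $L^*/(1+L^*)=(1+o(1))\min\{1,\lambda\}$ as $d,T\to\infty$, uniformly in $K$ and $r$. For all $d$ and $T$, we prove that $\lambda/4\le L^*\le4\lambda$ whenever $\lambda\le1/4$, and that the least load over all $r$ is exactly $dT/(K-dT)$ when $K>dT$. The schemes obtain a multicast gain for nonlinear maps on secret-shared files. The converses hold for nonlinear, interactive shuffling.
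\end{abstract}

\begin{IEEEkeywords}
Coded distributed computing, MapReduce, information-theoretic security, polynomial maps, colluding nodes, converse bounds.
\end{IEEEkeywords}

\section{Introduction}
In the MapReduce framework, $K$ nodes map their stored files to \textit{intermediate values (IVs)}, exchange these in a shuffle, and reduce them to outputs. Li et al.~\cite{LMA} showed that coding in the shuffle gives the communication load $1/r-1/K$ at an integer computation load $r$, for arbitrary map functions. Sasi and G\"unl\"u~\cite{SG} asked what remains of this tradeoff if the shuffle is overheard and each node may learn only its own IVs. They built schemes from placement delivery arrays and secret sharing. With the array of~\cite{MAN}, their load is $1/r+1/K$ in our normalization, so secrecy costs little. However, their method needs linear maps, since it passes the map through the linear combinations that form the shares. They do not treat collusion, and they give no converse.

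Related work covers either many receivers or nonlinear functions. Secure coded caching has many receivers, which retrieve files. It has been studied for a shared link~\cite{RPKP}, for device-to-device delivery~\cite{ZY}, and with colluding users~\cite{MS}. For the shared link without collusion, the end points and the three-user tradeoff are known exactly~\cite{FLK1,FLK2}. Lagrange coded computing~\cite{LCC,GLCC} and homomorphic secret sharing~\cite{FIKW,BW} evaluate polynomials on private data for a single receiver. The optimality result of~\cite{LCC} assumes linear encoding, and the optimal download rate $1-dT/K$ of~\cite{FIKW} assumes linear sharing and reconstruction. Running such a scheme separately for each node gives a load of at least $1$, so the gain of~\cite{LMA} is lost.

In this paper, we treat maps of degree at most $d$ and coalitions of $T$ nodes. We consider error-free schemes whose placement works block by block on arbitrarily long files, as the placements of~\cite{LMA,SG,LCC} do. Within this class, and when $d$ and $T$ are large, we show that the optimal tradeoff is
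\begin{equation}\label{law}
L^*\sim\frac{\lambda}{1-\lambda},\qquad \lambda=\frac dr+\frac{dT}{K},
\end{equation}
as long as $\lambda$ stays below $1$ by a fixed margin. Thus the multicast gain survives for nonlinear maps, but secrecy multiplies the term $1/r$ by the degree. For every $d$ and $T$, we determine $L^*$ up to an absolute constant when $\lambda\le1/4$, and we determine its minimum over $r$ exactly.

Our main scheme uses packed secret sharing~\cite{FY,LCC}, with the evaluation points permuted from batch to batch. A single broadcast polynomial then carries a different IV to each of many nodes. Varying the evaluation points has precedents in regenerating codes~\cite{YB} and in~\cite{FIKW}.

Our converses start from an idea of Barkol, Ishai and Weinreb~\cite{BIW}: nodes that can be covered by $d$ uninformed sets cannot locally multiply $d$ secrets. We turn this into an entropy bound with the method of~\cite{BNS}. We then show that a limited computation load forces large sets of nodes to have such covers. This step uses the layered entropy argument of multilevel coding~\cite{PET,YZ} and a concentration inequality of Talagrand's type~\cite{Tal}.

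\section{Background and Preliminaries}
\subsection{MapReduce Framework}
Fix integers $K>T\ge1$ and $d\ge1$, and a finite field $\F$ with $q\ge2K$ elements. Entropies are taken to base $q$. We write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. A set in a subscript collects the corresponding variables, as in $z_S=(z_k)_{k\in S}$.

There are $N$ files $W_1,\dots,W_N\in\F^w$. A \textit{job} is a list of maps $g_1,\dots,g_K:\F^w\to\F^t$ whose coordinates are polynomials of total degree at most $d$. The IVs are $v_{k,n}=g_k(W_n)$. Node $k$ needs $V_k=(v_{k,n})_{n\in[N]}$ for its reduce function.

\begin{defn}\label{def:place}
(Block Placement) A block placement consists of integers $N,b\ge1$ and a randomized encoder that maps $x=(x_1,\dots,x_N)\in(\F^b)^N$ to $z=(z_1,\dots,z_K)$, where $z_k$ lies in a finite set $\mathcal Z_k$. It is $T$-private if the distribution of $z_C$ does not depend on $x$ whenever $|C|\le T$.
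\end{defn}

The encoder need not be linear or symmetric, and it may code across all files. The three phases are as follows.
\begin{enumerate}
\item \textbf{Map Phase:} Each file is cut into $w/b$ blocks. For each $j$, the encoder is applied with fresh randomness to the $j$-th blocks of the $N$ files. Node $k$ stores the list $Z_k$ of its shares. The job is then announced, and nodes may compute anything from what they store. Node $k$ also holds a finite-valued key $\kappa_k$. The keys may be correlated in any way and may depend on the job, but they are jointly independent of the files and shares.
\item \textbf{Shuffle Phase:} The shuffle is a sequence of rounds, whose number and speakers are fixed by the job. In round $i$, the speaker broadcasts a symbol $X_i\in\F$, which is a function of its shares, its key and the earlier symbols. The transcript is denoted by $X$.
\item \textbf{Reduce Phase:} Node $k$ recovers $V_k$ from $(Z_k,\kappa_k,X)$, with probability one for all values of the files.
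\end{enumerate}

\begin{defn}
(Loads) The computation load is $\frac1{Nb}\sum_k\log_q|\mathcal Z_k|$. The communication load is the number of rounds divided by $KNt$.
\end{defn}

As in~\cite{SG}, the computation load measures the size of the shares to be mapped and excludes the keys. We sum it over the nodes, whereas the theorems of~\cite{SG} quote its value per node.

\subsection{Two Inequalities}
The first inequality is the standard consequence of $d$ applications of the Cauchy--Schwarz inequality; see~\cite{BNS,VW}.

\begin{lem}\label{lem:cs}
Let $Y=(Y_1,\dots,Y_d)$ have independent finite-valued components. Let $f(Y)$ lie in a finite abelian group, and let $\chi$ be a character of this group. For each $i$, let $u_i(Y)\in\{0,1\}$ be a function that does not depend on its $i$-th argument. If $Y^0,Y^1$ are independent copies of $Y$, then
\[
\Big|\E\Big[\chi(f(Y))\prod_{i}u_i(Y)\Big]\Big|^{2^d}
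\le\E\,\chi\Big(\sum_{\omega\in\{0,1\}^d}(-1)^{\omega_1+\dots+\omega_d}f(Y_1^{\omega_1},\dots,Y_d^{\omega_d})\Big).
\]
\end{lem}

The second is a form of Talagrand's inequality for the two-point space~\cite{Tal}, and we include its proof. Let $\RS_p$ be the random subset of $[K]$ that contains each node independently with probability $p$. A family of sets is \textit{down-closed} if it contains all subsets of its members.

\begin{lem}\label{lem:del}
Let $\U$ be a nonempty down-closed family of subsets of $[K]$, and let $\del(Y)=\min_{U\in\U}|Y\setminus U|$. For $0<p'\le p<1$,
\[
\E\,(p/p')^{\del(\RS_{p'})}\le1/\Pr(\RS_p\in\U).
\]
\end{lem}
\begin{proof}
We use induction on $K$; the case $K=0$ is trivial. On the ground set $[K-1]$, let $\U_0=\{U:U\in\U\}$ and $\U_1=\{U:U\cup\{K\}\in\U\}\subseteq\U_0$. Write their probabilities at density $p$ as $\mu>0$ and $y\mu$, where $0\le y\le1$. Then $\Pr(\RS_p\in\U)=\mu(1-p(1-y))$.

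Let $\del_0,\del_1$ refer to these two families. For $Y\subseteq[K-1]$, we have $\del(Y)=\del_0(Y)$ and $\del(Y\cup\{K\})\le\min\{1+\del_0(Y),\del_1(Y)\}$. By induction, the expectation is at most
\[
\mu^{-1}\big(1-p'+p'\min\{p/p',1/y\}\big),
\]
where $1/0=\infty$. If $y\ge p'/p$, then $p'(1/y-1)\le p(1-y)$. If $y<p'/p$, then $p-p'\le p(1-y)$. In both cases the bound is at most $\mu^{-1}(1+p(1-y))\le\mu^{-1}(1-p(1-y))^{-1}$.
\end{proof}

\section{Main Results}
We state the security requirements first and the four theorems after them. The theorems are proved in Sections~\ref{sec:1}--\ref{sec:4}.

\begin{defn}\label{def:s1}
(Secure Data Shuffling) The distribution of $X$ does not depend on the files.
\end{defn}

\begin{defn}\label{def:s2}
(Secure Coded Computing) For every $C\subseteq[K]$ with $|C|\le T$, the distribution of $(Z_C,\kappa_C,X)$ depends on the files only through $V_C$.
\end{defn}

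Definition~\ref{def:s2} implies the corresponding condition of~\cite{SG} when the IVs of a node are independent of all other IVs. It remains meaningful when they are not.

\begin{defn}\label{def:ach}
(Optimal Tradeoff) A pair $(r,L)$ is achievable if there are an IV length $t$ and a $T$-private block placement of computation load at most $r$ with the following property. For every multiple $w$ of $b$ and every job, there is a shuffle of load at most $L$ that lets each node recover its IVs and meets Definitions~\ref{def:s1} and~\ref{def:s2}. We let $L^*(r)$ be the infimum of such $L$, with $\inf\emptyset=\infty$.
\end{defn}

Throughout, $\lambda=d/r+dT/K$. We put $\Psi(x)=x/(1-x)$ for $0\le x<1$, and $\Psi(x)=\infty$ for $x\ge1$.

\begin{thm}\label{thm1}
Let $\ell\ge1$ be an integer such that $J=d(\ell+T-1)+1<K$. Then the pair $r=K/\ell$, $L=J/(K-J)$ is achievable. Consequently, for every $r>0$,
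\begin{equation}\label{upper}
L^*(r)\le\Psi\Big(\frac dr+\frac{dT+1}{K}\Big).
\end{equation}
\end{thm}

\begin{thm}\label{thm2}
Let $0<\epsilon<1/7$ and $T\ge3\epsilon^{-3}\ln(1/\epsilon)$. In the block placement model of Definition~\ref{def:ach}, for all $K$, $d$ and $r$,
\begin{equation}\label{lower}
L^*(r)\ge\Psi\Big((1-7\epsilon)\Big(\frac{d-1}{r}+\frac{dT}{K}\Big)\Big).
\end{equation}
\end{thm}

Since $1/K\le\lambda/(dT)$ and $1/r\le\lambda/d$, the two theorems give the precise form of~\eqref{law}.

\begin{cor}\label{cor}
Under the assumptions of Theorem~\ref{thm2},
\[
(1-7\epsilon)\Big(1-\frac1d\Big)\min\{1,\lambda\}\le\frac{L^*(r)}{1+L^*(r)}\le\Big(1+\frac1{dT}\Big)\min\{1,\lambda\},
\]
where the middle term is read as $1$ if $L^*(r)=\infty$. The middle term is therefore $(1+o(1))\min\{1,\lambda\}$ as $d,T\to\infty$, uniformly in $K$ and $r$.
\end{cor}

The next two theorems do not need $d$ or $T$ to be large.

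\begin{thm}\label{thm3}
Let $a=\lfloor(dT+1)/(T+1)\rfloor$. In the model of Definition~\ref{def:ach}, for all $K$, $T$, $d$ and $r$,
\[
L^*(r)\ge\frac{a}{2r}+\frac{a(2T+1)-2}{2K}\ge\frac\lambda4 .
\]
If $\lambda\le1/4$, then $\lambda/4\le L^*(r)\le4\lambda$.
\end{thm}

\begin{thm}\label{thm4}
In the model of Definition~\ref{def:ach}, if $K\le dT$, then $L^*(r)=\infty$ for every $r$. If $K>dT$, then
\[
L^*(r)\ge\frac{dT}{K-dT}
\]
for every $r$, with equality for $r\ge K(2K-1)$.
\end{thm}

\begin{remark}
Let $d=T=1$, and let $\F$ be large enough for the scheme of~\cite{SG}. With the array of~\cite{MAN}, that scheme attains $L=1/i=1/r+1/K$ at $r=Ki/(K-i)$ for $i\in[K-1]$, which is better than~\eqref{upper}. By Theorem~\ref{thm3}, these points are within a factor of two of optimal. By Theorem~\ref{thm4}, the last one is optimal.
\end{remark}

\begin{remark}
Our schemes have $b=1$, need no interaction, and work for all $w$ and $t$. Each key has $(1+L)Nt$ symbols, regardless of $w$. The scheme of Theorem~\ref{thm1} uses $(K+\ell)!\,(K-J)\ell$ files, and we have not tried to reduce this number.
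\end{remark}

\begin{remark}
The converses use jobs whose file length is exponential in $KNt$. They make no claim about short files, about placements that encode each long file as a whole, or about keys correlated with the shares. Some restriction on the placement is needed for the degree to matter: with unlimited storage, the encoder could share all monomials of each file and so make every map linear. We do not determine the whole curve $L^*(r)$ exactly when $d$ or $T$ is bounded.
\end{remark}

The following example shows one transmission instance of Theorem~\ref{thm1}.

\begin{example}
Let $K=9$, $T=\ell=1$, $d=2$ and $q=19$. Each file is hidden on a random line $u(\zeta)$ in $\F^w$. One of the points $0,\dots,9$ carries the file, and the other nine carry the shares. Every assignment of these roles is used for some file.

For each $k\in\{4,\dots,9\}$, pick a file whose line $u_k$ has the file at the point $k$, the share of node $k$ at $0$, and the share of each other node $j$ at $j$. Let $\rho$ be a uniformly random polynomial of degree at most two, and give node $j$ the key $\rho(j)$. The polynomial
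\[
P(\zeta)=\rho(\zeta)+\sum_{k=4}^9g_k(u_k(\zeta))
\]
has degree at most two. Nodes $1,2,3$ can compute $P(1),P(2),P(3)$, and they broadcast these values. Each node $k\ge4$ interpolates $P(k)$. It knows every term of $P(k)$ except $g_k(u_k(k))$, which is its IV. Three transmissions thus deliver six IVs, so $L=1/2$ at $r=9$. By Theorem~\ref{thm4}, the least load over all $r$ is $2/7$.\qed
\end{example}

\section{Proof of Theorem \ref{thm1}}\label{sec:1}
The bound~\eqref{upper} follows from the first claim by taking $\ell=\lceil K/r\rceil$, since then $K/\ell\le r$ and $J<dK/r+dT+1$. We now prove the first claim.

Let $\mathcal A$ be the family of the $K$ cyclic intervals of length $J$ in $[K]$. Its members will be the sets of senders. Node $k$ lies outside exactly $K-J$ of them, and we number these by $c_k(A)\in[K-J]$.

\subsection{Map Phase of Theorem \ref{thm1}}
As $\ell<J<K$, there is a set $\Omega\subseteq\F$ of size $K+\ell$. For each bijection $\pi:[K+\ell]\to\Omega$ and each $c\in[K-J]$, form a batch of $\ell$ files $W_{\pi,c,s}$, $s\in[\ell]$. Independently for each batch, draw a polynomial $u_{\pi,c}$ of degree at most $\ell+T-1$ with coefficients in $\F^w$, uniformly subject to
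\[
u_{\pi,c}(\pi(K+s))=W_{\pi,c,s},\qquad s\in[\ell].
\]
Node $j$ stores $u_{\pi,c}(\pi(j))$. The $w$ coordinates are encoded independently, so this is a block placement with $b=1$ and $r=K/\ell$. The values of such a polynomial at any $\ell+T$ points can be prescribed freely and determine it. Hence any $T$ shares of a batch are uniform given the files, and the placement is $T$-private.

\subsection{Shuffle Phase of Theorem \ref{thm1}}
There is one transmission instance for each triple $(A,\pi,s)$ with $A\in\mathcal A$ and $s\in[\ell]$. Fix such a triple and put $\beta_j=\pi(j)$ for $j\in[K]$. For $k\notin A$, obtain $\pi_k$ from $\pi$ by exchanging the values at $k$ and $K+s$, and define
\[
\varphi_k(\zeta)=g_k\big(u_{\pi_k,c_k(A)}(\zeta)\big).
\]
These polynomials have three properties.
\begin{itemize}
\item \textit{P1:} The degree of $\varphi_k$ is less than $J$.
\item \textit{P2:} Every node $j\ne k$ can compute $\varphi_k(\beta_j)$ from $Z_j$.
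\item \textit{P3:} The value $\varphi_k(\beta_k)$ is an IV of node $k$ plus a function of $Z_k$.
\end{itemize}
Indeed, the degree is at most $d(\ell+T-1)$. For $j\ne k$ we have $\beta_j=\pi_k(j)$, so $\varphi_k(\beta_j)$ is $g_k$ applied to a share of node $j$. Finally, $\beta_k=\pi_k(K+s)$, so $\varphi_k(\beta_k)=g_k(W_{\pi_k,c_k(A),s})$, and the added term in \textit{P3} is zero.

For this instance, draw a fresh uniform polynomial $\rho$ of degree less than $J$ with coefficients in $\F^t$. Include $\rho(\beta_j)$ in the key of node $j$, for every $j$. Let
\begin{equation}\label{P}
P=\rho+\sum_{k\notin A}\varphi_k .
\end{equation}
Each node $j\in A$ broadcasts $P(\beta_j)$, which it can compute by \textit{P2}.

\subsection{Reduce Phase of Theorem \ref{thm1}}
By \textit{P1}, the $J$ broadcasts determine $P$. A node $k\notin A$ evaluates $P(\beta_k)$ and removes $\rho(\beta_k)$. By \textit{P2} it also removes the terms $\varphi_i(\beta_k)$ with $i\ne k$, and by \textit{P3} it obtains an IV.

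For fixed $k$, the map $(A,\pi,s)\mapsto(\pi_k,c_k(A),s)$ is a bijection from the instances with $k\notin A$ to the files. Every IV is therefore delivered exactly once. Each instance uses $Jt$ symbols and delivers $K-J$ IVs, so $L=J/(K-J)$.

\subsection{Proof of Secrecy of Theorem \ref{thm1}}
Given the files and all shares, the polynomials $P$ of the different instances are independent and uniform. The transcript is a function of them, which proves Definition~\ref{def:s1}.

By~\eqref{P}, each key symbol of node $j$ equals $P(\beta_j)-\sum_{k\notin A}\varphi_k(\beta_j)$. By \textit{P2} and \textit{P3}, this is a function of $P$, $Z_j$ and $V_j$. Hence $(Z_C,\kappa_C,X)$ is a fixed function of $V_C$, $Z_C$ and the polynomials $P$. If $|C|\le T$, the joint distribution of $Z_C$ and these polynomials does not depend on the files. This proves Definition~\ref{def:s2}.\qed

\section{Proof of Theorem \ref{thm2}}\label{sec:2}
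The proof has three steps. First, a union of $d$ sets of nodes, none of which determines a file, cannot compute IVs of that file by itself. Second, if a typical fraction $x$ of the nodes is in this position, the other nodes must supply its IVs, which costs a load of $\Psi(x)$. Third, the bound on $r$ makes $x$ at least about $(d-1)/r+dT/K$ on average over the files.

Fix an achievable pair $(r,L)$, with its IV length and placement. Sections~\ref{sec:hard}--\ref{sec:store} hold for every $T\ge1$ and every numbering of the files, and we reuse them later.

\subsection{Hard Sets of Nodes}\label{sec:hard}
An \textit{outcome} is a pair $(x,z)$ such that the encoder outputs $z$ on input $x$ with positive probability. Inputs $x,y$ are \textit{$S$-confusable} if there are outcomes $(x,z)$ and $(y,z')$ with $z_S=z'_S$. By $T$-privacy,
\begin{equation}\label{priv}
\text{any two inputs are $S$-confusable if }|S|\le T.
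\end{equation}

\begin{defn}\label{def:hard}
A set $A\subseteq[K]$ is \emph{hard for file $n$} if there are sets $S_1,\dots,S_d$ that cover $A$, and an $S_i$-confusable pair $x^i,y^i$ for each $i\in[d]$, such that
\begin{itemize}
\item \textit{H1:} $x^i_n\ne y^i_n$ for every $i$;
\item \textit{H2:} for each $m<n$, there is an $i$ with $x^i_m=y^i_m$.
\end{itemize}
We let $h_n(s)$ be the fraction of the $s$-subsets of $[K]$ that are hard for $n$.
\end{defn}

The sets that are hard for $n$ form a down-closed family, so $h_n$ is nonincreasing. The next lemma replaces the shares by summaries $R_k$. These suffice to run the shuffle, but on a hard set they reveal almost nothing about the corresponding IVs.

\begin{lem}\label{lem:hard}
For every $\eta>0$ there are jointly distributed finite-valued random variables $R_k$, $V_k=(v_{k,n})_{n\in[N]}$ for $k\in[K]$, and $X=(X_1,X_2,\dots)$, with the following properties.
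\begin{enumerate}
\item[(i)] $H(X)\le LKNt$.
\item[(ii)] Each $X_i$ is a function of $X_{<i}$ and $R_{k(i)}$, for a fixed speaker $k(i)$. Each $V_k$ is a function of $X$ and $R_k$.
\item[(iii)] If $A$ is hard for $n$, then for every $k$,
\[
H\big(v_{k,n}\,\big|\,R_A,\ (V_j)_{j\ne k},\ (v_{k,m})_{m<n}\big)\ge(1-\eta)t .
\]
\end{enumerate}
\end{lem}
\begin{proof}
\textit{The job.} Let $M$ be a large integer, and let $\gamma_1,\dots,\gamma_{Mq^t}$ list each element of $\F^t$ exactly $M$ times. Give each triple $(k,A,n)$, where $A$ is hard for $n$, its own $dMq^t$ block positions. Label these by $(i,j)\in[d]\times[Mq^t]$, and write $W[i,j]$ for the block of a file $W$ in position $(i,j)$.

For this triple, fix $S_i,x^i,y^i$ as in Definition~\ref{def:hard}. By \textit{H1}, there are affine functions $f_i:\F^b\to\F$ with $f_i(x^i_n)=0$ and $f_i(y^i_n)=1$. Attach to the triple the polynomial
\[
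\sum_j\gamma_j\prod_{i=1}^df_i(W[i,j]).
\]
Let $g_k$ be the sum of the polynomials attached to the triples with first entry $k$. Its degree is at most $d$.

\textit{The distribution.} Take a shuffle of load at most $L$ for this job, and fix a value of the keys that has positive probability. The blocks are encoded independently, the keys are independent of the shares, and decoding is error-free. Hence the shuffle is correct for every assignment of outcomes to the block positions, and we may put any distribution on these assignments.

For each triple and each $i$, fix two outcomes with inputs $x^i$ and $y^i$ that agree on $S_i$. In position $(i,j)$, use the first if $\xi_{ij}=0$ and the second if $\xi_{ij}=1$. The bits $\xi_{ij}$ of all triples are independent and uniform.

Let $R_k$ be the \textit{response table} of node $k$. It lists the symbol that node $k$ would send after each possible history, and the output that it would give after each possible transcript. Then (i) and (ii) hold. The table is a function of $Z_k$. Its number of possible values is bounded in terms of $q,K,N,t,L$ alone, and in particular independently of $M$.

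\textit{Proof of (iii).} Fix a triple $(k,A,n)$ and condition on any value of the bits of all other triples. It suffices to prove the bound under this conditioning. Put $Y_i=(\xi_{ij})_j$. Then
\[
v_{k,n}=\text{constant}+\sum_j\gamma_j\prod_i\xi_{ij}.
\]
Let $Q$ be the tuple of conditioning variables in (iii). Each of its components is a function of $(Y_1,\dots,Y_d)$ that ignores some $Y_i$. The table of a node in $S_i$ ignores $Y_i$, because the shares of that node do. The IVs of nodes other than $k$ are constant. For $m<n$, the file $W_m$ ignores some $Y_i$ by \textit{H2}, and so does $v_{k,m}$. Therefore the indicator of any event $\{Q=\theta\}$ is a product $\prod_iu_i$ as in Lemma~\ref{lem:cs}.

For a nontrivial additive character $\chi$ of $\F^t$, that lemma gives
\begin{align*}
\big|\E[\chi(v_{k,n})\mathbf 1\{Q=\theta\}]\big|^{2^d}
&\le\prod_j\E\,\chi\Big(\gamma_j\prod_i(\xi^0_{ij}-\xi^1_{ij})\Big)\\
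&=\prod_j\big(1-2^{-d}+2^{-d}\operatorname{Re}\chi(\gamma_j)\big)\le(1-2^{-d})^M .
\end{align*}
For the last step, all factors lie in $[0,1]$, and $\sum_\gamma\chi(\gamma)=0$ shows that some $\gamma$ has $\operatorname{Re}\chi(\gamma)\le0$. By Fourier inversion, for all $v$ and $\theta$,
\[
\big|\Pr(v_{k,n}=v,\,Q=\theta)-q^{-t}\Pr(Q=\theta)\big|\le(1-2^{-d})^{M/2^d}.
\]
The number of values of $Q$ is bounded independently of $M$, and entropy is uniformly continuous on a finite alphabet. Hence $H(v_{k,n}|Q)\to t$ as $M\to\infty$, uniformly over the triples and the conditioning.
\end{proof}

\subsection{Hard Sets and the Communication Load}
Part (c) below adapts the induction of~\cite{LMA} and is needed only for Theorem~\ref{thm3}.

\begin{lem}\label{lem:load}
The following statements hold.
\begin{enumerate}
\item[(a)] The set $[K]$ is not hard for any file.
\item[(b)] For integers $0\le s_1\le\dots\le s_N<K$, we have $\displaystyle L\ge\frac1N\sum_{n}h_n(s_n)\,\Psi(s_n/K)$.
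\item[(c)] We have $\displaystyle L\ge\frac1N\sum_n\sum_{s=1}^{K-1}\frac{h_n(s)}{K-s}$.
\end{enumerate}
\end{lem}
\begin{proof}
Take the variables of Lemma~\ref{lem:hard} with $\eta<1$. By (ii), $R_{[K]}$ determines $X$ and all IVs. Together with (iii), this proves (a).

For any set $S$ and any further random variable $G$, property (ii) and the chain rule give
\[
\sum_{k\notin S}I(X;R_k|R_S,G)\ge\sum_{i:\,k(i)\notin S}H(X_i|X_{<i},R_S,G)=H(X|R_S,G).
\]
The equality holds because rounds with a speaker in $S$ contribute zero. If $|S|=s\le K-2$, this rearranges to
\begin{equation}\label{han}
\frac1{K-s}\sum_{k\notin S}\frac{H(X|R_{S\cup\{k\}},G)}{K-s-1}\le\frac{H(X|R_S,G)}{K-s}.
\end{equation}

For (b), let $G_n$ consist of all IVs of the files $1,\dots,n$, with $G_0$ empty. Let $e_n(s)$ be the average of $H(X|R_S,G_n)/(K-s)$ over all $s$-sets $S$. By~\eqref{han}, $e_n$ is nonincreasing on $\{0,\dots,K-1\}$. By (i), $e_0(0)\le LNt$. Since $X$ and $R_S$ determine $V_S$,
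\[
H(X|R_S,G_{n-1})-H(X|R_S,G_n)\ge I\big(X;(v_{k,n})_{k\in S}\,\big|\,R_S,G_{n-1}\big)=H\big((v_{k,n})_{k\in S}\,\big|\,R_S,G_{n-1}\big).
\]
If $S$ is hard for $n$, the last term is at least $(1-\eta)t|S|$ by the chain rule and (iii). Thus
\[
e_{n-1}(s_n)-e_n(s_n)\ge(1-\eta)\,t\,h_n(s_n)\,\Psi(s_n/K).
\]
Since $e_n(s_n)\ge e_n(s_{n+1})$ and $e_N\ge0$, the left sides sum to at most $e_0(s_1)\le LNt$. Letting $\eta\to0$ proves (b).

For (c), let $e(s)$ be the average of $H(X|R_S,V_S)/(K-s)$ over all $s$-sets. For $k\notin S$ and $S'=S\cup\{k\}$, property (ii) gives
\[
H(X|R_{S'},V_S)=H(V_k|R_{S'},V_S)+H(X|R_{S'},V_{S'}).
\]
By (iii), the first term on the right is at least $(1-\eta)t$ times the number of files for which $S'$ is hard. Using~\eqref{han} with $G=V_S$, we get
\[
e(s)\ge e(s+1)+(1-\eta)t\sum_n\frac{h_n(s+1)}{K-s-1},\qquad 0\le s\le K-2.
\]
Sum over $s$, use $e(0)\le LNt$, and let $\eta\to0$.
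\end{proof}

\subsection{The Effect of the Computation Load}\label{sec:store}
Say that $S$ \textit{determines} file $n$ if $x_n=y_n$ for all $S$-confusable $x,y$. Let $\nu_n(s)$ be the fraction of the $s$-sets that determine $n$. By~\eqref{priv}, $\nu_n(s)=0$ for $s\le T$. Also $\nu_n(K)=1$. Indeed, a job with $w=b$ may ask for any coordinate of the files, and for fixed keys the outputs are functions of the shares.

\begin{lem}\label{lem:store}
There are real numbers $0<\ell_n\le K-T$ such that
\[
\frac1N\sum_n\ell_n\ge\frac Kr\qquad\text{and}\qquad\nu_n(s)\le\frac{(s-T)^+}{\ell_n}\quad\text{for all }n,s.
\]
\end{lem}
\begin{proof}
Define $1/\ell_n=\max_{T<s\le K}\nu_n(s)/(s-T)$, and let $s_n$ attain the maximum. Only the bound on the mean needs proof. For this purpose, number the files so that $s_1\le\dots\le s_N$.

Let $x$ be uniform and let $z$ be its encoding. Let $k_1,\dots,k_K$ be a uniformly random ordering of the nodes. For $T<s\le K$ and $0\le n\le N$, put
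\[
f_n(s)=\frac1{s-T}\sum_{i=T+1}^s\E\,H(z_{k_i}|z_{k_1},\dots,z_{k_{i-1}},x_1,\dots,x_n).
\]
Here each entropy is computed for a fixed ordering and then averaged. By symmetry of the ordering, and since conditioning reduces entropy, the summands are nonincreasing in $i$. Hence $f_n$ is nonincreasing, and $f_0(s)\le\frac1K\sum_kH(z_k)\le rNb/K$.

Let $C=\{k_1,\dots,k_T\}$ and $S=\{k_1,\dots,k_s\}$. By $T$-privacy, $H(x_n|z_C,x_{<n})=b$. Therefore
\[
(s-T)\big(f_{n-1}(s)-f_n(s)\big)=\E\,I(x_n;z_S|z_C,x_{<n})\ge b\,\nu_n(s).
\]
Thus $f_{n-1}(s_n)-f_n(s_n)\ge b/\ell_n$. Summing over $n$ and using $f_n(s_n)\ge f_n(s_{n+1})$ gives $\sum_n1/\ell_n\le rN/K$. The inequality between the arithmetic and harmonic means completes the proof.
\end{proof}

\subsection{Large Random Sets Are Hard}
We now use the assumption on $T$, in the form
\begin{equation}\label{Tlarge}
\epsilon^2T\ge3\epsilon^{-1}\ln(1/\epsilon)\ge3/\epsilon .
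\end{equation}
Number the files so that $\ell_1\le\dots\le\ell_N$. Let $c=1+\lfloor\epsilon(d-1)\rfloor$, so that
\[
1\le c\le d,\qquad c\ge\epsilon(d-1),\qquad d-c\ge(1-\epsilon)(d-1).
\]
Fix $n$, and let $\U$ be the down-closed family of sets that do not determine $n$.

Any set covered by $d-c$ members of $\U$ and $c$ sets of size at most $T$ is hard for $n$. Indeed, each member of $\U$ has a confusable pair that differs in file $n$. By~\eqref{priv}, each small set has a confusable pair that differs \emph{only} in file $n$, and this gives \textit{H2}. We will show that $\RS_{\alpha_n}$ usually has such a cover, where
\[
\alpha_n=\min\Big\{1,\ (1-\epsilon)^3\,\frac{(d-c)(T+\ell_n)+cT}{K}\Big\}.
\]

\textit{Step 1: the family $\U$ is not too small.} Let $\sigma=T+(1-\epsilon)\ell_n\le K$ and $p=(1-\epsilon)\sigma/K$. By Markov's inequality, $|\RS_p|\le\sigma$ with probability at least $\epsilon$. By Lemma~\ref{lem:store}, a uniform set of any size $s\le\sigma$ lies in $\U$ with probability at least $\epsilon$. Hence $\Pr(\RS_p\in\U)\ge\epsilon^2$.

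\textit{Step 2: splitting the random set.} Assign each node of $\RS_{\alpha_n}$ independently to one of the classes $Y_0,Y_1,\dots,Y_{d-c}$, with probabilities proportional to $cT,\ T+\ell_n,\dots,T+\ell_n$. For $i\ge1$, the class $Y_i$ is distributed as $\RS_{p'}$, where
\[
p'\le(1-\epsilon)^3(T+\ell_n)/K\le(1-\epsilon)p .
\]
Since $p/p'\ge\exp(\epsilon)$, Lemma~\ref{lem:del} gives $\E\exp(\epsilon\del(Y_i))\le\epsilon^{-2}$. By convexity, the same bound holds for the mean of the $d-c$ numbers $\del(Y_i)$. By Markov's inequality and~\eqref{Tlarge}, this mean is at most $\epsilon^2T$ except with probability $\epsilon$. Outside this event, we can move all of $Y_1,\dots,Y_{d-c}$ into $\U$ by deleting at most
\[
(d-1)\epsilon^2T\le\epsilon cT
\]
nodes in total. (If $d=c$, there is nothing to delete.)

The size of $Y_0$ is binomial with mean at most $(1-\epsilon)^3cT\le(1-2\epsilon)cT$. By Chebyshev's inequality, it exceeds $(1-\epsilon)cT$ with probability at most $1/(\epsilon^2cT)\le\epsilon/3$. If neither bad event occurs, then $Y_0$ and the deleted nodes fit into $c$ sets of size at most $T$. We conclude that
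\begin{equation}\label{mosthard}
\Pr(\RS_{\alpha_n}\text{ is hard for }n)\ge1-4\epsilon/3 .
\end{equation}
By Lemma~\ref{lem:load}(a), this forces $\alpha_n<1$.

\textit{Step 3: passing to sets of fixed size.} Let $s_n=\lceil(1-\epsilon)\alpha_nK\rceil$. We have $\alpha_nK\ge(1-\epsilon)^3T\ge T/2$, so Chebyshev's inequality gives
\[
\Pr(|\RS_{\alpha_n}|<s_n)\le2/(\epsilon^2T)\le2\epsilon/3.
\]
Since $h_n$ is nonincreasing, \eqref{mosthard} yields $h_n(s_n)\ge1-2\epsilon$. In particular $s_n<K$, again by Lemma~\ref{lem:load}(a).

\textit{Step 4: the load.} The numbers $s_n$ are nondecreasing in $n$. By Lemma~\ref{lem:store},
\[
\frac1N\sum_n\frac{s_n}K\ge(1-\epsilon)^4\Big(\frac{d-c}r+\frac{dT}K\Big)\ge(1-\epsilon)^5\Big(\frac{d-1}r+\frac{dT}K\Big).
\]
The function $\Psi$ is convex and increasing on $[0,1)$, and $\Psi(0)=0$. Hence Lemma~\ref{lem:load}(b) gives
\[
L\ge(1-2\epsilon)\,\Psi\Big(\frac1N\sum_n\frac{s_n}K\Big)\ge\Psi\Big((1-2\epsilon)(1-\epsilon)^5\Big(\frac{d-1}r+\frac{dT}K\Big)\Big).
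\]
As $(1-2\epsilon)(1-\epsilon)^5\ge1-7\epsilon$, this proves~\eqref{lower}.\qed

\section{Proof of Theorem \ref{thm3}}\label{sec:3}
Fix an achievable pair $(r,L)$ as in Section~\ref{sec:2}. For small $T$ the deleted nodes above cannot be absorbed, so we build the cover greedily.

Draw nodes independently and uniformly, with replacement. Consider a down-closed family that does not contain $[K]$, and suppose that it contains a fraction $u(s)$ of the $s$-sets. The order in which new nodes appear is uniform and independent of the waiting times between them. Hence the expected number of draws until the set of drawn nodes leaves the family is
\begin{equation}\label{coupon}
\sum_{s=0}^{K-1}u(s)\frac K{K-s}.
\end{equation}
Let $D_n$ be the number of draws until the drawn set is no longer hard for $n$. By~\eqref{coupon} and Lemma~\ref{lem:load}(a),(c),
\begin{equation}\label{Dn}
\frac1N\sum_n\E D_n\le1+KL .
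\end{equation}

Say that $S$ \textit{resolves} file $n$ if all $S$-confusable $x,y$ with $x_{<n}=y_{<n}$ satisfy $x_n=y_n$. Let $x$ be uniform, let $|S|=s\ge T$, and let $C\subseteq S$ have size $T$. By the chain rule and $T$-privacy,
\[
b\cdot\#\{n:S\text{ resolves }n\}\le I(x;z_S)=I(x;z_{S\setminus C}|z_C)\le\sum_{k\in S\setminus C}H(z_k).
\]
Averaging over $S$ and $C$, a random $s$-set resolves an expected fraction at most $(s-T)r/K$ of the files. Sets of size at most $T$ resolve none. The set $[K]$ resolves all of them, so $(K-T)r/K\ge1$.

Let $\tau_n$ be the number of draws until the drawn set resolves $n$. By~\eqref{coupon},
\begin{equation}\label{tau}
\frac1N\sum_n\E\tau_n\ge\sum_{s=0}^{K-1}\Big(1-\frac{(s-T)^+r}K\Big)^+=T+\sum_{j\ge0}\Big(1-\frac{jr}K\Big)^+\ge T+\frac12+\frac K{2r}.
\end{equation}
The last step holds because the trapezoid rule overestimates the integral of a convex function.

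Now fix $n$ and cut the sequence of draws into consecutive runs. Each run ends as soon as the nodes drawn in that run resolve $n$, so each run length is distributed as $\tau_n$. Consider the set drawn just before the last draw of run $a$. It is covered by $a$ sets that do not resolve $n$, namely the runs without their last draws, together with at most $a-1$ further nodes. The definition of $a$ gives $a-1\le(d-a)T$, so these nodes fit into $d-a$ sets of size at most $T$.

Each of the $d$ covering sets has a confusable pair that agrees in the files before $n$ and differs in file $n$. The drawn set is therefore still hard for $n$, and so $\E D_n\ge a\,\E\tau_n$. With~\eqref{Dn} and~\eqref{tau}, this gives
\[
1+KL\ge a\Big(T+\frac12+\frac K{2r}\Big),
\]
which is the first inequality of the theorem.

Next, $(d-1)(T-1)\ge0$ gives $(dT+1)/(T+1)\ge(d+1)/2$, so $a\ge\max\{1,d/2\}$. Hence $a/(2r)\ge d/(4r)$, and
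\[
a(2T+1)-2=aT+\big(a(T+1)-2\big)\ge dT/2.
\]
This proves the second inequality. Finally, if $\lambda\le1/4$, then~\eqref{upper} gives $L^*(r)\le\Psi(2\lambda)\le4\lambda$.\qed

\section{Proof of Theorem \ref{thm4}}\label{sec:4}
\subsection{Converse of Theorem \ref{thm4}}
Every set of at most $dT$ nodes is covered by $d$ sets of size at most $T$. By~\eqref{priv}, it is hard for every file. If $K\le dT$, Lemma~\ref{lem:load}(a) shows that no pair is achievable. If $K>dT$, Lemma~\ref{lem:load}(b) with $s_n=dT$ for all $n$ gives $L\ge dT/(K-dT)$.

\subsection{Map, Shuffle and Reduce Phases of Theorem \ref{thm4}}
Theorem~\ref{thm1} with $\ell=1$ needs $dT+1$ senders per instance. We remove one sender by cancelling the leading coefficient of $\varphi_k$. Put $J=dT<K$, and define $\mathcal A$ and $c_k(A)$ as in Section~\ref{sec:1}. Take $N=K-J$ files and distinct points $\beta_1,\dots,\beta_K\in\F$.

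Independently for each file $n$ and each node $k$, draw two polynomials with coefficients in $\F^w$. The first, $u_{n,k}$, is uniform of degree at most $T$. The second, $y_{n,k}$, is uniform of degree at most $T-1$ subject to
\[
y_{n,k}(\beta_k)=W_n-u_{n,k}(\beta_k).
\]
Node $k$ stores $u_{n,k}(\beta_k)$. Every other node $j$ stores $u_{n,k}(\beta_j)$ and $y_{n,k}(\beta_j)$. This is a block placement with $b=1$ and $r=K(2K-1)$.

There is one transmission instance for each $A\in\mathcal A$. For $k\notin A$ and $n=c_k(A)$, define
\[
\varphi_k(\zeta)=g_k\big(u_{n,k}(\zeta)+y_{n,k}(\zeta)\big)-g_k\big(u_{n,k}(\zeta)\big).
\]
After expansion, each remaining term is a product of at most $d$ factors, at least one of which is a coordinate of $y_{n,k}$. The degree is thus at most $(d-1)T+(T-1)=J-1$, which is \textit{P1}. A node $j\ne k$ holds both values at $\beta_j$, which gives \textit{P2}. Finally,
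\[
\varphi_k(\beta_k)=v_{k,n}-g_k\big(u_{n,k}(\beta_k)\big),
\]
and node $k$ can compute the last term, which gives \textit{P3}.

We use the keys, broadcasts and decoding of Section~\ref{sec:1}, which rely only on \textit{P1}--\textit{P3}. Each IV is delivered once, so $L=J/(K-J)=dT/(K-dT)$.

\subsection{Proof of Secrecy of Theorem \ref{thm4}}
The secrecy argument of Section~\ref{sec:1} uses only \textit{P1}--\textit{P3} and $T$-privacy, so it remains to check the latter. Fix the files, a set $C$ of $T$ nodes, and a pair $(n,k)$. The $T$ values of $u_{n,k}$ held by $C$ are jointly uniform.

If $k\in C$, the coalition holds $y_{n,k}$ at $T-1$ points other than $\beta_k$. These values are jointly uniform given $u_{n,k}$.

If $k\notin C$, then $u_{n,k}(\beta_k)$ is uniform given the values of $u_{n,k}$ held by $C$. Given those values, $y_{n,k}$ is therefore a uniform polynomial of degree at most $T-1$.

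In both cases the shares of $C$ are uniform, whatever the files are. Different pairs $(n,k)$ use independent randomness, so the placement is $T$-private.\qed

\end{document}
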